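\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Optimal distributions of minimal dimension]{Randomized subspace actions and optimal distributions of minimal dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

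\begin{abstract}
The randomized subspace action algorithm recovers a vector in $\R^d$ or $\C^d$ from its projections onto random $k$-dimensional subspaces. Chen and Powell proved that the invariant distribution has minimal Kaczmarz bounds, and that it is the only minimizer when $k=1$ and the order $s$ is less than one. Here uniqueness is decided for every $k$ and $s$, and the extent of its failure is determined. Let $\beta=1$ in the real case and $\beta=2$ in the complex case. For noninteger $s$, and for the logarithmic bound ($s=0$), the least Hausdorff dimension of a minimizer is shown to be $\beta\max\{k,d-k\}$, whereas the Grassmannian has dimension $\beta k(d-k)$. For the same orders and $k\le d/2$, the best fusion frame with $N$ subspaces is shown to exceed the minimal bound by an amount of exact order $N^{-1-2s/(\beta(d-k))}$. Both constructions use lattices in division algebras.
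\end{abstract}

\maketitle

\section{Introduction}

A fusion frame stores a signal as a list of orthogonal projections, and is a standard model for measurements that are collected and processed in blocks. Let $\HH=\R$ or $\C$, and let $\beta=\dim_\R\HH$. Following \cite{CK}, subspaces $V_1,\dots,V_N$ of $\HH^d$ with weights $v_i>0$ form a {\em fusion frame} if there are constants $0<A\le B$ with
$$\forall x\in\HH^d,\qquad A\|x\|^2\le\sum_{i=1}^N v_i^2\|P_{V_i}x\|^2\le B\|x\|^2,$$
where $P_V$ is the orthogonal projection onto $V$. Normalizing the squared weights turns a fusion frame into a probability distribution on subspaces, and it is natural to admit distributions with infinite support as well. This article studies how large a family of subspaces must be in order to carry an optimal, or nearly optimal, distribution for iterative recovery.

\subsection{Recovery by random subspace actions}

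Fix $1\le k<d$ and let $G(k,d)$ be the Grassmannian of $k$-dimensional subspaces of $\HH^d$. Draw $W_1,W_2,\dots$ independently from a Borel probability measure $\mu$ on $G(k,d)$. The subspace action algorithm estimates $x$ from the data $P_{W_t}x$ by
\begin{equation}\label{alg}
x_t=x_{t-1}+P_{W_t}x-P_{W_t}x_{t-1}.
\end{equation}
This is a block Kaczmarz method \cite{El}; see \cite{SV,NT} for its randomized forms. For $x$ in the unit sphere $\Sb$ of $\HH^d$, put
$$K_s(x,W)=\|P_{W^\perp}x\|^{2s}\quad(s>0),\qquad K_0(x,W)=\log\|P_{W^\perp}x\|^2,$$
and
$$U^\mu_s(x)=\int K_s(x,W)\,d\mu(W),\qquad F_s(\mu)=\sup_{x\in\Sb}U_s^\mu(x).$$
The numbers $\alpha_s=F_s(\mu)^{1/s}$ and $\alpha_{\log}=\exp F_0(\mu)$ are the {\em Kaczmarz bounds} of $\mu$. Chen and Powell \cite{CP} showed that
$$\big(\E\|x-x_t\|^{2s}\big)^{1/s}\le\alpha_s^t\|x-x_0\|^2,$$
and that $\alpha_{\log}$ controls the logarithmic moment and the almost sure rate.

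Their main results concern the minimizers of $F_s$. A measure is a minimizer exactly when $U^\mu_s$ is constant, so the invariant probability measure $\gamma$ on $G(k,d)$ is always one. If $k=1$ and $0\le s<1$, it is the only one \cite[Theorem 5.1]{CP}. They asked whether uniqueness persists for $k>1$ and for $s>1$ \cite[Questions 5.3 and 5.4]{CP}. A classical example shows that minimizers can be much thinner than $\gamma$.

\begin{example}[Hopf fibration]\label{hopf}
Let $\HH=\R$, let $d\ge4$ be even, and let $W\in G(2,d)$ be a uniformly random complex line in $\C^{d/2}=\R^d$. The unitary group is transitive on $\Sb$, so the law of $W$ has constant potentials and minimizes every $F_s$. It lives on a manifold of dimension $d-2$, half the dimension of $G(2,d)$.
\end{example}

This example depends on a fibration of the sphere by great subspheres, and for most pairs $(k,d)$ there is no such fibration. We shall see that, for every $k\le d/2$, some minimizer nevertheless has the dimension $\beta(d-k)$ that the base of a fibration would have.

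\subsection{Overview and main results}

Write $\N=\{1,2,\dots\}$, so that the condition $s\notin\N$ includes the logarithmic case $s=0$. The Hausdorff dimension of a measure is the least Hausdorff dimension of a Borel set of full measure. We prove the following, over both fields.
\begin{enumerate}
\item For $s\notin\N$, a measure minimizes $F_s$ if and only if a uniform unit vector in the random subspace is uniform on $\Sb$ (Theorem \ref{class}). The minimizer of $F_s$ is unique if and only if $s\notin\N$ and $k\in\{1,d-1\}$ (Corollary \ref{unique}). This answers both questions in \cite{CP}.
\item Our main result is that, for $s\notin\N$, the least Hausdorff dimension of a minimizer is exactly
$$\beta\max\{k,d-k\}$$
(Theorem \ref{main}). One measure of this dimension minimizes all the $F_s$. Unless a Radon--Hurwitz condition holds, such a measure cannot charge any submanifold of that dimension (Theorem \ref{rect}).
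\item For $s\notin\N$ and $k\le d/2$,
$$\inf\big\{F_s(\mu)-F_s(\gamma):\ |\operatorname{supp}\mu|\le N\big\}\asymp N^{-1-\frac{2s}{\beta(d-k)}},$$
with constants independent of $N$ (Theorem \ref{finite}). One sequence of fusion frames attains this order for all such $s$.
\end{enumerate}

The harmonic analysis behind (1) is classical, and we claim no novelty for it. In the real case, the noninteger classification can be extracted from Rubin's identities for generalized cosine transforms \cite[Section 3]{Ru}, where the noninjectivity of the dual Radon transform for $1<k<d-1$ is also recorded, together with a duality of Milman \cite{Mi}. For integer $s$, the finitely supported real minimizers are the tight $s$-fusion frames of Bachoc and Ehler \cite[Proposition 5.1 and Theorem 5.3]{BE}. The closest precedent for (3) is the work of Wagner \cite{W1,W2} on sums of powers of distances to $N$ points of a sphere, which is the analogue of $k=1$. For $k>1$ the difficulty is that $N$ points resolve $G(k,d)$ only to the scale $N^{-1/(\beta k(d-k))}$, while (3) requires equidistribution on the sphere down to the scale $N^{-1/(\beta(d-k))}$.

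Section \ref{back-sec} collects the facts on spherical harmonics that we use, and Section \ref{class-sec} classifies the minimizers. Section \ref{lat-sec} derives a cubature estimate and a singular measure from matrix lattices with nonvanishing determinant. These are applied to minimizers of least dimension in Section \ref{dim-sec} and to finite fusion frames in Section \ref{fin-sec}. Section \ref{err-sec} returns to the algorithm \eqref{alg}. Two essentially known lemmas are proved in the Appendix.

\section{Random subspaces and spherical harmonics}\label{back-sec}

Throughout,
$$n=d-k,\qquad m=\beta n,\qquad D=\beta d/2,$$
and $(a)_j=a(a+1)\cdots(a+j-1)$. The letters $c,C$ denote positive constants that may depend on $\HH,k,d,s$ and on auxiliary objects that have been fixed. Let $\cG$ be the orthogonal or unitary group of $\HH^d$. We use the operator norm metric $\|P_V-P_W\|$ on $G(k,d)$, with balls $B(W,r)$. The uniform probability measures on $\Sb$ and $\Sb\cap V$ are $\sigma$ and $\sigma_V$.

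Under $\sigma$, the variable $\|P_{W^\perp}x\|^2$ has the beta distribution with parameters $(m/2,\beta k/2)$. Hence
\begin{equation}\label{tube}
\forall r>0,\qquad\sigma\{x:\|P_{W^\perp}x\|\le r\}=\gamma\{W:\|P_{W^\perp}x\|\le r\}\le Cr^m.
\end{equation}
Also, $I_s=\int K_s(x,W)\,d\sigma(x)$ is finite and independent of $W$, and every $U^\mu_s$ has mean $I_s$.

\begin{theorem}[{\cite[Theorem 4.7 and Corollary 4.12]{CP}}]\label{cp}
For $s\ge0$, the minimum of $F_s$ over probability measures is $F_s(\gamma)=I_s$. It is attained by $\mu$ if and only if $U_s^\mu$ is constant on $\Sb$.
\end{theorem}

\begin{definition}
For $f\in C(\Sb)$ and a subspace $V\ne\{0\}$, let $Rf(V)=\int f\,d\sigma_V$. For a finite signed measure $\mu$ on a Grassmannian, let $R^*\mu=\int\sigma_V\,d\mu(V)$, so that $\int f\,dR^*\mu=\int Rf\,d\mu$. A probability measure $\mu$ is {\em uniformly covering} if $R^*\mu=\sigma$.
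\end{definition}

Call a function or measure on $\Sb$ {\em even} if it is invariant under multiplication by unimodular scalars in $\HH$. Every $R^*\mu$ is even. Let $\cH_j$ be the space of real-valued even spherical harmonics of degree $2j$ on $\Sb\subset\R^{\beta d}$, and let $f_j$ be the component in $\cH_j$ of an even function $f$. The spaces $\cH_j$ span a dense subspace of the even continuous functions, and the spherical Laplacian $\Delta$ acts on $\cH_j$ as $-4j(j+D-1)$. If $Y\in\cH_j$ and $x,y\in\Sb$, then the mean of $Y(gy)$ over all $g\in\cG$ fixing $x$ is
\begin{equation}\label{mean}
p_j(|\langle x,y\rangle|^2)\,Y(x),\qquad p_j(t)={}_2F_1(-j,\,j+D-1;\,D-\beta/2;\,1-t).
\end{equation}
See \cite[Chapter 1]{DX} for the real case and \cite{Fo} for the complex case. The following consequence of \eqref{mean} is proved in the Appendix; compare \cite[Lemmas 3.5 and 3.7]{Ru}.

\begin{lemma}\label{mult}
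Let $j\ge1$, $Y\in\cH_j$ and $W\in G(k,d)$. Put $e_j=(\beta k/2)_j/(m/2)_j$.
\begin{enumerate}
\item $RY(W^\perp)=(-1)^je_j\,RY(W)$.
\item $\int K_s(x,W)Y(x)\,d\sigma(x)=b_j(s)\,RY(W)$, where
$$b_j(s)=I_s\,e_j\frac{(-s)_j}{(s+D)_j}\quad(s>0),\qquad b_j(0)=-e_j\frac{(j-1)!}{(D)_j}.$$
\item $R^*\big((RY)\gamma\big)=r_jY\sigma$, where $r_j=e_j^{-1}(\beta/2)_j/(D-\beta/2)_j$.
\end{enumerate}
\end{lemma}

\section{Classification of optimal distributions}\label{class-sec}

Let $\mu^\perp$ be the image of $\mu$ under the isometry $W\mapsto W^\perp$ from $G(k,d)$ to $G(d-k,d)$.

\begin{lemma}\label{dual}
A probability measure $\mu$ is uniformly covering if and only if $\mu^\perp$ is.
\end{lemma}

\begin{proof}
Since $R^*\mu$ is even, it equals $\sigma$ exactly when $\int RY\,d\mu=0$ for all $Y\in\cH_j$ and $j\ge1$. Now use Lemma \ref{mult}(1).
\end{proof}

\begin{theorem}\label{class}
Let $\mu$ be a probability measure on $G(k,d)$ and let $s\ge0$.
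\begin{enumerate}
\item If $s\notin\N$, then $\mu$ minimizes $F_s$ if and only if $\mu$ is uniformly covering.
\item If $s\in\N$, then $\mu$ minimizes $F_s$ if and only if $R^*\mu$ annihilates $\cH_1,\dots,\cH_s$. In this case there is a finitely supported minimizer.
\end{enumerate}
In particular, a minimizer for one $s\notin\N$ is a minimizer for every $s\ge0$.
\end{theorem}

\begin{proof}
For $j\ge1$ and $Y\in\cH_j$, Fubini's theorem and Lemma \ref{mult}(2) give
\begin{equation}\label{coef}
\int U_s^\mu\,Y\,d\sigma=b_j(s)\int Y\,dR^*\mu .
\end{equation}
The factor $b_j(s)$ vanishes exactly when $s\in\N$ and $j>s$. By Theorem \ref{cp}, the stated conditions are therefore necessary. They are sufficient when $s>0$, because $U_s^\mu$ is then even and continuous. For $s=0$, note that
$$K_0(x,W)=\int\log|\langle x,y\rangle|^2\,d\sigma_{W^\perp}(y)+a$$
with $a$ independent of $x$ and $W$. If $\mu$ is uniformly covering, Lemma \ref{dual} gives $U_0^\mu(x)=\int\log|\langle x,y\rangle|^2d\sigma(y)+a$ for every $x$, and this is constant.

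For $s\in\N$, the condition in (2) prescribes the integrals of finitely many continuous functions on the compact space $G(k,d)$. It holds for $\gamma$, so by Carath\'eodory's theorem it holds for a finitely supported probability measure.
\end{proof}

\section{Lattices with nonvanishing determinant}\label{lat-sec}

Let $M_n$ be the space of $n\times n$ matrices over $\HH$. It is a real Euclidean space of dimension $q=\beta n^2=mn$, with inner product $A\cdot B=\operatorname{Re}\operatorname{tr}(AB^*)$ and norm $|A|$. Fourier transforms are taken with the kernel $e^{-2\pi iA\cdot\xi}$. Right multiplication by $g\in M_n$ multiplies volume by $|\det g|^m$.

\begin{lemma}\label{lattice}
There are a lattice $\Lambda\subset M_n$ of rank $q$ and covolume one, and a constant $c_0>0$, such that $|\det\lambda|\ge c_0$ for all nonzero $\lambda\in\Lambda$.
\end{lemma}

Such lattices come from orders in cyclic division algebras and are well known in space-time coding \cite{SRS,EKPKL}. A construction is included in the Appendix. We fix $\Lambda$ and let $L$ be its dual lattice.

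The next lemma is a matrix version of Frolov's cubature argument \cite{Fr}, with the determinant in place of the product of the coordinates. The point is that the error depends on $g$ only through $|\det g|$. A family in $C_c^\infty(M_n)$ is {\em bounded} if its supports lie in a common ball and each partial derivative is bounded uniformly over the family.

\begin{lemma}\label{cub}
Let $\mathcal B\subset C_c^\infty(M_n)$ be bounded and let $J\ge2$ be an integer. There is a constant $C$ such that for all $\phi\in\mathcal B$, all $B\in M_n$ and all invertible $g\in M_n$, with $\eta=|\det g|^m$,
$$\Big|\eta\sum_{A\in L}\phi(Ag+B)-\int\phi\Big|\le C\min\{\eta,\eta^J\}.$$
\end{lemma}

\begin{proof}
The lattice $Lg$ has covolume $\eta$ and dual lattice $\Lambda'=\Lambda(g^*)^{-1}$. By Poisson summation, the left side is at most $C\sum_{\xi\in\Lambda'\setminus\{0\}}(1+|\xi|)^{-qJ}$. Each nonzero $\xi\in\Lambda'$ satisfies
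$$|\xi|\ge|\det\xi|^{1/n}\ge\rho:=c_0^{1/n}\eta^{-1/q}.$$
Thus $\Lambda'$ is $\rho$-separated. It has no nonzero points of norm less than $\rho$, and at most $C\eta t^q$ points of norm at most $t$ when $t\ge\rho$. The sum is therefore at most
$$C\eta\int_\rho^\infty t^q(1+t)^{-qJ-1}dt\le C\eta(1+\rho)^{-q(J-1)}\le C\min\{\eta,\eta^J\}.$$
\end{proof}

The same lattice yields a measure of dimension at most $m$ on the $q$-dimensional space $M_n$ whose Fourier transform decays rapidly along the matrices of rank one. For other constructions of singular measures with regular projections, see \cite{SS,ARW}.

\begin{lemma}\label{fractal}
There is a compactly supported probability measure $\nu$ on $M_n$ whose support has upper box dimension at most $m$, and such that for every $M>0$,
\begin{equation}\label{decay}
|\widehat\nu(\xi)|\le C_M(1+|\xi|)^{-M}\qquad\text{whenever }\operatorname{rank}\xi\le1.
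\end{equation}
\end{lemma}

\begin{proof}
{\em Step I.} Fix a smooth $\phi\ge0$ supported in the unit ball, with $\phi(0)>0$ and
$$|\widehat\phi(\xi)|\le C\exp\big(-c(1+|\xi|)^{1/2}\big).$$
A rescaled tensor power of the bump function $e^{-1/(1-t^2)}$ will do. For $0<h\le1$, let $\nu_h$ be the probability measure on $hL$ with masses proportional to $\phi(A)$. It has at most $Ch^{-q}$ atoms. The normalizing factor $Z_h=h^q\sum_{A\in hL}\phi(A)$ is bounded below, and Poisson summation gives
\begin{equation}\label{poisson}
\widehat\nu_h(\xi)=Z_h^{-1}\sum_{\lambda\in\Lambda}\widehat\phi(\xi-\lambda/h).
\end{equation}

Suppose that $\xi$ has rank one and $1\le T\le|\xi|\le h^{-n}/T$. Put $X=\lambda/h-\xi$. For $\lambda\ne0$, apply Hadamard's inequality in an orthonormal basis with $n-1$ vectors in $\ker\xi$. This gives
$$c_0h^{-n}\le|\det(\xi+X)|\le(|\xi|+|X|)|X|^{n-1}\le|\xi|(1+|X|)^n.$$
Hence $(1+|X|)^n\ge cT$. The same holds for $\lambda=0$, since then $|X|=|\xi|\ge T$. The points $X$ are $c_0^{1/n}$-separated, so half of the exponent in the bound on $\widehat\phi$ suffices to sum \eqref{poisson} uniformly. The other half gives
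\begin{equation}\label{window}
|\widehat\nu_h(\xi)|\le C\exp\big(-cT^{1/(2n)}\big).
\end{equation}

{\em Step II.} For $j\ge1$, define $h_j$ by $h_j^{-n}=2^{3j^2+5j+2}$. Let $A_j$ be independent with laws $\nu_{h_j}$, and let $\nu$ be the law of $\sum_{j\ge1}2^{-j^3}A_j$. If $\xi$ has rank one and
$$2^{j^3+j}\le|\xi|\le2^{(j+1)^3+j+1},$$
then $2^j\le|2^{-j^3}\xi|\le h_j^{-n}2^{-j}$. By \eqref{window},
$$|\widehat\nu(\xi)|\le|\widehat\nu_{h_j}(2^{-j^3}\xi)|\le C\exp\big(-c\,2^{j/(2n)}\big).$$
Since $\log|\xi|=O(j^3)$, this proves \eqref{decay}.

The sum of the terms with index less than $j$ takes at most $\prod_{i<j}Ch_i^{-q}=2^{mj^3+O(j^2)}$ values, and the rest of the series has norm at most $2^{1-j^3}$. So that many closed balls of radius $2^{1-j^3}$ cover the support of $\nu$. As $(j+1)^3/j^3\to1$, its upper box dimension is at most $m$.
\end{proof}

\section{Dimension and uniqueness of optimal distributions}\label{dim-sec}

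We can now determine how thin a minimizer can be. See \cite{Ma} for the notions of dimension that appear here.

\begin{theorem}\label{main}
Let $1\le k<d$ and $d_*=\beta\max\{k,d-k\}$.
\begin{enumerate}
\item If $s\notin\N$, every minimizer $\mu$ of $F_s$ satisfies $\mu(B(W,r))\le Cr^{d_*}$ for all $W$ and $r>0$. In particular, $\mu$ vanishes on Borel sets of Hausdorff dimension less than $d_*$.
\item There is a probability measure on $G(k,d)$ that minimizes $F_s$ for every $s\ge0$ and is carried by a $\sigma$-compact set of Hausdorff and packing dimension $d_*$.
\end{enumerate}
\end{theorem}

When $k\le n$, write $\HH^d=\HH^k\times\HH^n$, and also regard $\HH^k$ as the span of the first $k$ coordinate vectors of $\HH^n$. Each $A\in M_n$ then defines
$$W_A=\{(u,Au):u\in\HH^k\}\in G(k,d).$$
The first $k$ columns of $A$ are the usual coordinates on $G(k,d)$ around $W_0=\HH^k\times\{0\}$. The minimizer in (2) will be assembled from rotated copies of the following measures.

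\begin{lemma}\label{piece}
Let $k\le n$ and $\epsilon>0$. There is a probability measure $\omega$ supported on a compact subset of $B(W_0,\epsilon)$ of upper box dimension at most $m$, such that $R^*\omega=w\sigma$ with $w\in C^\infty(\Sb)$.
\end{lemma}

\begin{proof}
Take $\nu$ from Lemma \ref{fractal}, dilated so that $W_A\in B(W_0,\epsilon)$ on its support. For nonzero $u\in\HH^k$, the image of $\nu$ under $A\mapsto Au$ has Fourier transform $y\mapsto\widehat\nu(yu^*)$. By \eqref{decay}, it has the continuous density
$$p(u,v)=\int_{\HH^n}\widehat\nu(yu^*)\,e^{2\pi i\operatorname{Re}\langle v,y\rangle}\,dy .$$
On a closed ball not containing $0$, the function $u\mapsto\widehat\nu(yu^*)$ is $O((1+\|y\|)^{-M})$ for every $M$. Its $C^{2l}$ norm is $O((1+\|y\|)^{2l})$, because $\nu$ has compact support. The interpolation inequality $\|\cdot\|_{C^l}^2\le C\|\cdot\|_{C^0}\|\cdot\|_{C^{2l}}$ shows that each of its $C^l$ norms decays rapidly in $y$. So $p$ is smooth where $u\ne0$. It vanishes where $\|v\|>C\|u\|$, and therefore extends by zero to a smooth function on $\HH^d\setminus\{0\}$.

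Let $\mathcal J(A)\ge1$ be the real Jacobian of the map $u\mapsto(u,Au)$ onto $W_A$. Let $\omega$ be the image of $a\,\mathcal J(A)^{-1}d\nu(A)$ under $A\mapsto W_A$, where $a$ normalizes the mass. This map is smooth, so the support of $\omega$ has upper box dimension at most $m$.

Choose $\chi\in C_c^\infty((0,\infty))$ with $\int_{\HH^k}\chi(\|u\|)\,du=1$. If $f\in C(\Sb)$ is extended homogeneously of degree zero, then
$$Rf(W_A)=\mathcal J(A)\int_{\HH^k}f(u,Au)\,\chi(\|(u,Au)\|)\,du .$$
Hence $\int Rf\,d\omega=a\int_{\HH^d}f(z)\chi(\|z\|)p(z)\,dz$. In polar coordinates, this says that $R^*\omega$ has a density proportional to $\int_0^\infty\chi(t)p(tx)t^{\beta d-1}dt$, which is smooth in $x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{class}, both parts are statements about uniformly covering measures. By Lemma \ref{dual}, we may assume $k\le n$, so that $d_*=m$.

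{\em Step I.} If $V\in B(W,r)$, then $\Sb\cap V$ lies in the set $\{x:\|P_{W^\perp}x\|\le r\}$. When $R^*\mu=\sigma$, it follows from \eqref{tube} that $\mu(B(W,r))\le Cr^m$. The mass distribution principle completes the proof of (1).

{\em Step II.} For a smooth even function $H$ on $\Sb$, define a function on $G(k,d)$ by
$$\mathcal EH=\sum_{j\ge0}r_j^{-1}RH_j,\qquad r_0=1.$$
Both $r_j^{-1}$ and $\dim\cH_j$ grow at most polynomially, and
$$\|H_j\|_\infty\le(\dim\cH_j)^{1/2}\|H_j\|_2\le(\dim\cH_j)^{1/2}j^{-2i}\|\Delta^iH\|_\infty$$
for $i,j\ge1$. So the series converges uniformly and $\mathcal EH$ is continuous. By these bounds and Lemma \ref{mult}(3), there is a fixed integer $l$ such that
\begin{equation}\label{inverse}
\|\mathcal EH\|_\infty\le C\|H\|_{C^l},\qquad R^*\big((\mathcal EH)\gamma\big)=H\sigma .
\end{equation}

{\em Step III.} Let $f>0$ be continuous on $G(k,d)$. We claim that there are a finite positive measure $\tau$, whose support has upper box dimension at most $m$, and a continuous function $f'$ with
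\begin{equation}\label{split}
R^*(f\gamma)=R^*\tau+R^*(f'\gamma),\qquad f/4\le f'\le3f/4 .
\end{equation}

Put $a=\min f$. Choose $\epsilon$ so that $f$ varies by at most $a/4$ between points at distance at most $\epsilon$, and take $\omega$ and $w$ from Lemma \ref{piece}. Let $\mathcal K\subset\cG$ be the stabilizer of $W_0$, and let $dg$ and $d\kappa$ be the Haar probability measures on $\cG$ and $\mathcal K$. For $V=bW_0$ with $b\in\cG$, the image of $f(gW_0)\,dg$ under $g\mapsto gV$ is $f_V\gamma$, where
$$f_V(gW_0)=\int_{\mathcal K}f(g\kappa b^{-1}W_0)\,d\kappa .$$
This function is jointly continuous in $V$ and its argument. The distance from $g\kappa b^{-1}W_0$ to $gW_0$ equals that from $V$ to $W_0$. Integrating in $V$ against $\omega$ therefore gives
$$\int_{\cG}f(gW_0)\,g_*\omega\,dg=\tilde f\gamma,$$
where $\tilde f$ is continuous and $|\tilde f-f|\le a/4$. It follows that $R^*(\tilde f\gamma)=H\sigma$, with
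$$H=\int_{\cG}f(gW_0)\,w\circ g^{-1}\,dg .$$

The integrand is a continuous map from $\cG$ to $C^l(\Sb)$. So $H$ is a $C^l$ limit of finite Riemann sums $H'=\sum_ia_i\,w\circ g_i^{-1}$ with $a_i\ge0$. By \eqref{inverse}, we can choose one with $\|\mathcal E(H-H')\|_\infty\le a/4$. Set
$$\tau=\tfrac12\sum_ia_i\,(g_i)_*\omega,\qquad f'=f-\tfrac12\tilde f+\tfrac12\mathcal E(H-H').$$
Then $R^*\tau=\frac12H'\sigma$, while $R^*(f'\gamma)=R^*(f\gamma)-\frac12H'\sigma$ by \eqref{inverse}. Moreover, $|f'-f/2|\le a/4$. The support of $\tau$ is a finite union of isometric copies of the support of $\omega$, and the claim follows.

{\em Step IV.} Start from $f=1$ and apply \eqref{split} repeatedly. This produces positive measures $\tau_1,\tau_2,\dots$ such that $\sigma-R^*(\tau_1+\dots+\tau_i)$ is positive and has mass at most $(3/4)^i$. Thus $\mu=\sum_i\tau_i$ is a uniformly covering probability measure. The union of the supports of the $\tau_i$ has packing dimension at most $m$. Its Hausdorff dimension is at least $m$ by (1), so both dimensions equal $m$.
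\end{proof}

\begin{corollary}\label{unique}
Let $1\le k<d$ and $s\ge0$. The invariant measure is the unique minimizer of $F_s$ if and only if $s\notin\N$ and $k\in\{1,d-1\}$.
\end{corollary}

\begin{proof}
If $s\in\N$, there is a finitely supported minimizer. If $2\le k\le d-2$, then $d_*<\beta k(d-k)$, so the minimizer in Theorem \ref{main}(2) is singular with respect to $\gamma$. Now let $s\notin\N$. For $k=1$, a minimizer $\mu$ is the image of $R^*\mu=\sigma$ under $x\mapsto\operatorname{span}(x)$, so $\mu=\gamma$. Lemma \ref{dual} gives the case $k=d-1$.
\end{proof}

In general, the fractal sets in Theorem \ref{main} cannot be replaced by manifolds. Write $m=2^{4a+b}m'$ with $m'$ odd and $0\le b\le3$, and let $\varrho(m)=8a+2^b$ be the Radon--Hurwitz number. Adams \cite{Ad} proved that the unit sphere of $\R^m$ has at most $\varrho(m)-1$ everywhere independent continuous tangent vector fields. Consequently, a bilinear map $\R^{r}\times\R^m\to\R^m$ without zero divisors can exist only if $r\le\varrho(m)$. This is the familiar obstruction to fibrations with flat fibers, cf. \cite{OT}. It applies to minimizers even though their subspaces may overlap.

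\begin{theorem}\label{rect}
Let $k\le d/2$ and $s\notin\N$, and suppose that $\beta k>\varrho(m)$. Then every minimizer of $F_s$ vanishes on every $C^1$ submanifold of $G(k,d)$ of real dimension $m=d_*$.
\end{theorem}

\begin{proof}
Suppose that a minimizer $\mu$ charges such a submanifold $\Sigma$. By Theorem \ref{main}(1), $\mu|_\Sigma$ is absolutely continuous with respect to volume on $\Sigma$. The Lebesgue differentiation theorem gives a point of $\Sigma$, which we may take to be $W_0$, such that $\mu(\Sigma\cap B(W_0,r))\ge cr^m$ for all small $r$. The tangent space $\mathcal T$ of $\Sigma$ at $W_0$ is a real $m$-dimensional space of linear maps $\HH^k\to\HH^n$. By hypothesis, the map $(u,A)\mapsto Au$ on $\HH^k\times\mathcal T$ has zero divisors. So there is a unit vector $u_0$ for which $\mathcal Tu_0$ lies in a real hyperplane $Z$ of $\HH^n$.

Fix a small $\delta>0$. If $r$ is small enough, each $W\in\Sigma\cap B(W_0,r)$ is the graph of a map $A$ with $|A|\le Cr$ and $\dist(A,\mathcal T)\le\delta r$. With a suitable $C'$, the set
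$$\Omega=\big\{(u,v)\in\Sb:\ \big\|u/\|u\|-u_0\big\|\le\delta,\ \ \|v\|\le C'r,\ \ \dist(v,Z)\le C'\delta r\big\}$$
has $\sigma_W(\Omega)\ge c\delta^{\beta k-1}$ for all these $W$, because on $W$ the first condition implies the other two. Under $\sigma$, the vector $u/\|u\|$ is uniform and independent of $v$, and $v$ has a bounded density near $0$. Since $R^*\mu=\sigma$, we get
$$c\,\delta^{\beta k-1}r^m\le\sigma(\Omega)\le C\delta^{\beta k}r^m,$$
with constants independent of $\delta$ and $r$. This fails for small $\delta$.
\end{proof}

For example, the six-dimensional Grassmannian of planes in $\R^5$ carries a uniformly covering measure of dimension three, but no uniformly covering measure charges a three-dimensional submanifold of it. Our construction gives no control over the closure of the carrying set, which leaves the following problem.

\begin{question}
For $s\notin\N$, what is the least Hausdorff dimension of the closed support of a minimizer of $F_s$?
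\end{question}

\section{Minimal Kaczmarz bounds for finite fusion frames}\label{fin-sec}

For $s\notin\N$, Theorem \ref{main} shows that no finite fusion frame attains the minimal Kaczmarz bound. The next theorem gives the order of the best approximation.

\begin{theorem}\label{finite}
Let $k\le d/2$ and $m=\beta(d-k)$. The constants below depend only on $\HH,k,d$ and $s$.
\begin{enumerate}
\item There are probability measures $\mu_N$ on $G(k,d)$, supported on at most $N$ subspaces and independent of $s$, such that
$$\forall s\ge0,\qquad F_s(\mu_N)\le I_s+CN^{-1-2s/m}.$$
For $s>0$ they also satisfy $\|U_s^{\mu_N}-I_s\|_\infty\le CN^{-1-2s/m}$.
\item If $s\notin\N$, every probability measure $\mu$ supported on at most $N$ subspaces satisfies
$$F_s(\mu)\ge I_s+cN^{-1-2s/m}.$$
\end{enumerate}
\end{theorem}

The same rates follow for $\alpha_s$ and $\alpha_{\log}$. For large $N$ we have $F_1(\mu_N)<1$, so $\mu_N$ comes from a fusion frame.

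The measures $\mu_N$ are lattice rules. In the coordinates given by the first $k$ columns of $A$, the measure $\gamma$ has a smooth density. Take a partition of unity subordinate to rotated copies of this chart, and multiply by a smooth compactly supported probability density in any remaining columns. We obtain finitely many $g_i\in\cG$ and nonnegative $w_i\in C_c^\infty(M_n)$ with
$$\int f\,d\gamma=\sum_i\int_{M_n}w_i(A)f(g_iW_A)\,dA$$
for all continuous $f$. For $0<\epsilon<1$, put $h=\epsilon^{1/n}$, so that $h^q=\epsilon^m$, and define $\tau_\epsilon$ by
$$\int f\,d\tau_\epsilon=\epsilon^m\sum_i\sum_{A\in hL}w_i(A)f(g_iW_A).$$
This positive measure has at most $C_0\epsilon^{-m}$ atoms. By Lemma \ref{cub}, its mass is $1+O(\epsilon^{mJ})$ for every $J\ge2$.

\begin{lemma}\label{scale}
Let $\psi\in C^\infty(\R)$ vanish on $[1,\infty)$, and let $J\ge2$ be an integer. Uniformly in $x\in\Sb$, $0<\epsilon<1$ and $0<\delta\le2$,
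$$\Big|\int\psi\big(\delta^{-2}\|P_{W^\perp}x\|^2\big)\,d(\tau_\epsilon-\gamma)(W)\Big|\le C\min\big\{\epsilon^m,\ \delta^m(\epsilon/\delta)^{mJ}\big\}.$$
\end{lemma}

\begin{proof}
It is enough to treat one index $i$. Write $g_i^{-1}x=(u,v)$. If $A'$ consists of the first $k$ columns of $A$, then $W_A^\perp=\{(-A'^*y,y):y\in\HH^n\}$. Hence
$$\|P_{W_A^\perp}(u,v)\|^2=\langle Q(A)(Au-v),Au-v\rangle,\qquad Q(A)=(I+A'A'^*)^{-1}.$$
We must estimate $\epsilon^m\sum_{A\in hL}\Phi(A)-\int\Phi$, where
$$\Phi(A)=w_i(A)\,\psi\big(\delta^{-2}\langle Q(A)(Au-v),Au-v\rangle\big).$$
On the support of $w_i$ we have $Q(A)\ge cI$. So $\Phi(A)\ne0$ implies $|A|\le C$ and $\|Au-v\|\le C_1\delta$.

{\em Case 1.} If $C_1\delta\ge1/2$, the functions $\Phi$ form a bounded family. Lemma \ref{cub} with $g=hI$ bounds the error by $C\epsilon^{mJ}$, which suffices.

{\em Case 2.} Let $C_1\delta<1/2$. We may assume that $\Phi(A_0)\ne0$ for some $A_0$. Then $1\le\|u\|+\|v\|\le C\|u\|+1/2$, so $\|u\|\ge c$. Let $P$ be the orthogonal projection of $\HH^n$ onto the line through $u$, and set
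$$b=I-P+\delta P,\qquad z=(A_0u-v)/\delta,\qquad\phi(B)=\Phi(A_0+Bb).$$
Since $bu=\delta u$,
$$\phi(B)=w_i(A_0+Bb)\,\psi\big(\langle Q(A_0+Bb)(z+Bu),z+Bu\rangle\big).$$
Here $A_0$, $b$ and $z$ are uniformly bounded. If $\phi(B)\ne0$, then $B(I-P)=Bb(I-P)$ and $Bu$ are bounded, and hence so is $B$, because $\|u\|\ge c$. The displayed formula now shows that the functions $\phi$ form a bounded family.

Put $g=hb^{-1}$. Since $\det b=\delta$, we have $\eta=|\det g|^m=(\epsilon/\delta)^m$ and
$$\epsilon^m\sum_{A\in hL}\Phi(A)-\int\Phi=\delta^m\Big(\eta\sum_{A\in L}\phi(Ag-A_0b^{-1})-\int\phi\Big).$$
Lemma \ref{cub} finishes the proof.
\end{proof}

For the lower bound we test the potential against a function adapted to the gaps between the subspaces. This is the method of \cite{W1}; inversion of harmonic multipliers is used similarly in \cite{BLM}. We need a standard estimate. There is an integer $l$ such that, for all $a\in C^\infty(\R)$ supported in $[1/2,2]$, all $T\ge1$ and all even $f\in C(\Sb)$,
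\begin{equation}\label{lp}
\Big\|\sum_ja(j/T)f_j\Big\|_\infty\le C\|a\|_{C^l}\|f\|_\infty .
\end{equation}
It follows by $l$ summations by parts from the uniform boundedness on $C(\Sb)$ of the Ces\`aro means of order $l-1$, which holds for $l$ large \cite[Sections 2.4 and 2.6]{DX}.

\begin{proof}[Proof of Theorem \ref{finite}]
{\em Step I.} We split the kernel into scales. For $s>0$, choose a smooth $\psi\ge0$ supported in $[1/4,1]$ with $\int y^{-s-1}\psi(y)\,dy=2$. For $s=0$, choose a smooth $\psi\le0$ equal to $-2$ on $(-\infty,1/4]$ and to $0$ on $[1,\infty)$. The substitution $y=\delta^{-2}\|P_{W^\perp}x\|^2$ shows in both cases that
\begin{equation}\label{scales}
K_s(x,W)=a_s+\int_0^2\psi\big(\delta^{-2}\|P_{W^\perp}x\|^2\big)\,\delta^{2s-1}d\delta
\end{equation}
for a constant $a_s$. When $s=0$ and $x\in W$, both sides are $-\infty$.

{\em Step II.} Fix $J\ge2$ with $mJ>m+2s$, and integrate \eqref{scales} against $\tau_\epsilon-\gamma$. The constant contributes $O(\epsilon^{mJ})$. By Lemma \ref{scale}, the range $\delta\ge\epsilon$ contributes at most
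$$C\int_\epsilon^2\delta^{m+2s-1}(\epsilon/\delta)^{mJ}d\delta\le C\epsilon^{m+2s}$$
in absolute value. If $s>0$, the range $\delta<\epsilon$ contributes at most $C\epsilon^m\int_0^\epsilon\delta^{2s-1}d\delta\le C\epsilon^{m+2s}$ in absolute value. If $s=0$, we use $\psi\le0$ to discard $\tau_\epsilon$ on this range. By \eqref{tube}, its contribution is then bounded above by $C\int_0^\epsilon\delta^{m-1}d\delta\le C\epsilon^m$.

Thus $\int K_s(x,\cdot)\,d\tau_\epsilon-I_s\le C\epsilon^{m+2s}$ for all $x$, and the bound is two-sided when $s>0$. Dividing $\tau_\epsilon$ by its mass preserves these estimates. Taking $\epsilon=(C_0/N)^{1/m}$ proves (1) for all $N$ beyond a threshold independent of $s$. For smaller $N$, take a point mass and enlarge $C$.

{\em Step III.} For (2), let $\mu$ be supported on $V_1,\dots,V_N$, and let $\delta=c_1N^{-1/m}$. By \eqref{tube}, if $c_1<1$ is small enough, the set
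$$\Omega=\{x\in\Sb:\ \|P_{V_i^\perp}x\|\ge2\delta\text{ for all }i\}$$
has $\sigma(\Omega)\ge1/2$. Fix a smooth $\chi\ge0$ that vanishes on $[1,\infty)$ and has $\chi(0)>0$. Put
$$f(x)=\frac{\int_\Omega\chi(\delta^{-2}\|x-y\|^2)\,d\sigma(y)}{\int_{\Sb}\chi(\delta^{-2}\|x-y\|^2)\,d\sigma(y)} .$$
The denominator does not depend on $x$. The function $f$ is smooth and even, vanishes on each $\Sb\cap V_i$, has mean $\sigma(\Omega)$, and satisfies $\|\Delta^rf\|_\infty\le C_r\delta^{-2r}$ for all integers $r\ge0$.

Since $s\notin\N$, we can define $\varphi=\sum_{j\ge1}f_j/b_j(s)$. This series converges uniformly and has mean zero. By \eqref{coef},
\begin{equation}\label{test}
\int\varphi\,(U_s^\mu-I_s)\,d\sigma=\int f\,dR^*\mu-\int f\,d\sigma\le-\tfrac12 .
\end{equation}

{\em Step IV.} By Lemma \ref{mult}, $1/b_j(s)$ is a fixed multiple of $\Theta(j)$, where
$$\Theta(t)=\frac{\Gamma(t+s+D)\,\Gamma(t+m/2)}{\Gamma(t-s)\,\Gamma(t+\beta k/2)} .$$
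This function is analytic for $\operatorname{Re}t>0$. Stirling's formula and Cauchy's estimates give $|\Theta^{(i)}(t)|\le C_it^{m+2s-i}$ for $t\ge1/2$. Choose a smooth $\zeta$ supported in $[1/2,2]$ with $\sum_T\zeta(t/T)=1$ for $t\ge1$, where $T$ runs over $1,2,4,\dots$. Fix an integer $r$ with $2r>m+2s$. Apply \eqref{lp} once to $f$, and once to $\Delta^rf$ with the multiplier divided by the eigenvalue of $\Delta^r$. This gives
$$\Big\|\sum_j\zeta(j/T)\Theta(j)f_j\Big\|_\infty\le CT^{m+2s}\min\{1,(T\delta)^{-2r}\}.$$
Summing over $T$ yields $\|\varphi\|_\infty\le C\delta^{-m-2s}$.

Finally, $U_s^\mu-I_s$ has mean zero, so its $L^1$ norm is twice the integral of its positive part. This is at most $2(F_s(\mu)-I_s)$. Now \eqref{test} gives $F_s(\mu)-I_s\ge c\delta^{m+2s}$, which is (2).
\end{proof}

The proof of (2) does not use $k\le d/2$, but the lattice rule does, and Lemma \ref{dual} does not transfer error estimates. We have not determined the order in the remaining range.

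\begin{question}
For $k>d/2$ and $s\notin\N$, how fast can $F_s(\mu)-I_s$ tend to zero over measures supported on $N$ subspaces?
\end{question}

\section{Error bounds}\label{err-sec}

The error in \eqref{alg} obeys $x-x_t=P_{W_t^\perp}(x-x_{t-1})$, so the preceding theorems translate directly into statements about the algorithm.

\begin{corollary}
Let $x_0\ne x$.
\begin{enumerate}
\item If the $W_t$ are drawn from the measure in Theorem \ref{main}(2), then the sequence $(\|x-x_t\|)_{t\ge0}$ has the same law as when they are drawn from $\gamma$.
\item If $k\le d/2$, $s>0$, and the $W_t$ are drawn from $\mu_N$ with $N$ large, then for all $t$,
$$\big(I_s-CN^{-1-2s/m}\big)^t\le\frac{\E\|x-x_t\|^{2s}}{\|x-x_0\|^{2s}}\le\big(I_s+CN^{-1-2s/m}\big)^t .$$
\end{enumerate}
\end{corollary}

\begin{proof}
In (1), for every unit vector $z$, the bounded variable $\|P_{W^\perp}z\|^2$ has moments $I_1,I_2,\dots$. It therefore has the beta distribution with parameters $(m/2,\beta k/2)$. Conditioning on the past shows that the ratios $\|x-x_t\|^2/\|x-x_{t-1}\|^2$ are independent with this distribution, as they are under $\gamma$. Part (2) follows from the two-sided estimate in Theorem \ref{finite}(1) by the same conditioning.
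\end{proof}

The lower bound in Theorem \ref{finite} concerns Kaczmarz bounds. When $U_s^\mu$ is far from constant, the true error moments can be smaller than these bounds suggest; see \cite[Example 3.5]{CP}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{mult}]
Put $a=\beta/2$ and $b=D-a$. Under $\sigma$, the variable $|\langle x,y\rangle|^2$ has the beta distribution with parameters $(a,b)$. Rodrigues' formula reads
$$t^{a-1}(1-t)^{b-1}p_j(t)=\frac{(-1)^j}{(b)_j}\frac{d^j}{dt^j}\big[t^{a+j-1}(1-t)^{b+j-1}\big].$$
For $\dim V=l$ and $s>0$, let $\kappa_l(s)=\int\|P_Vx\|^{2s}d\sigma(x)$. Then \eqref{mean} and $j$ integrations by parts give
$$\int|\langle x,y\rangle|^{2s}Y(x)\,d\sigma(x)=\kappa_1(s)\frac{(-1)^j(-s)_j}{(s+D)_j}Y(y).$$
By invariance, $\int|\langle x,y\rangle|^{2s}d\sigma_V(y)=\|P_Vx\|^{2s}\kappa_1(s)/\kappa_l(s)$. Integrating in $y$ therefore yields
\begin{equation}\tag{A.1}\label{cosine}
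\int\|P_Vx\|^{2s}Y(x)\,d\sigma(x)=\kappa_l(s)\frac{(-1)^j(-s)_j}{(s+D)_j}RY(V).
\end{equation}
In particular, $Y$ is orthogonal to $\|P_Wx\|^{2i}$ for $0\le i<j$. Expand $\|P_{W^\perp}x\|^{2j}=(1-\|P_Wx\|^2)^j$ and use \eqref{cosine} with $s=j$ to get
$$\kappa_n(j)RY(W^\perp)=(-1)^j\kappa_k(j)RY(W).$$
Since $\kappa_l(j)=(\beta l/2)_j/(D)_j$, this is (1). For $s>0$, part (2) follows from (1) and \eqref{cosine} with $V=W^\perp$. For $s=0$, divide by $s$ and let $s\downarrow0$, using $\int Y\,d\sigma=0$ and $|K_s-1|/s\le|K_0|$.

For (3), draw $W$ from $\gamma$, and then draw $x,y$ independently from $\sigma_W$. The law of $(x,y)$ is $\cG$-invariant. By \eqref{mean}, for every $f\in C(\Sb)$,
$$\int Rf\,RY\,d\gamma=\E[f(x)Y(y)]=\E\big[p_j(|\langle x,y\rangle|^2)\big]\int fY\,d\sigma .$$
The $i$th moment of $1-|\langle x,y\rangle|^2$ is $(ak-a)_i/(ak)_i$. The Pfaff--Saalsch\"utz summation \cite[Theorem 2.2.6]{AAR} now gives
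$$\E\big[p_j(|\langle x,y\rangle|^2)\big]={}_3F_2(-j,\,j+D-1,\,ak-a;\ b,\,ak;\ 1)=\frac{(a)_j(m/2)_j}{(b)_j(ak)_j}=r_j .$$
\end{proof}

\begin{proof}[Proof of Lemma \ref{lattice}]
By Dirichlet's theorem, choose a prime $p_0\equiv1\pmod{2n}$, and then a prime $p\equiv1\pmod4$ that is a primitive root modulo $p_0$. The subfield $K$ of degree $n$ in the $p_0$th cyclotomic field is real and cyclic, and $p$ is inert in it. Let $\theta$ generate its Galois group, and let $\cO_K$ be its ring of integers.

If $\HH=\R$, put $\cO=\cO_K$ and $\varpi=p$. If $\HH=\C$, put $\cO=\cO_K+i\cO_K$, extend $\theta$ by $\theta(i)=i$, and let $\varpi\in\Z[i]$ have norm $p$. In both cases $\theta$ fixes $\varpi$, and $\cO/\varpi\cO\cong\cO_K/p\cO_K$ is a field.

For $a\in\cO$, let $[a]=\operatorname{diag}(a,\theta a,\dots,\theta^{n-1}a)$. Let $\Pi$ have ones on the superdiagonal, $\varpi$ in position $(n,1)$, and zeros elsewhere. Then $\Pi^n=\varpi I$ and $\Pi[a]=[\theta a]\Pi$. Define
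$$\Lambda_0=\big\{[a_0]+[a_1]\Pi+\dots+[a_{n-1}]\Pi^{n-1}:\ a_0,\dots,a_{n-1}\in\cO\big\}.$$
The matrices $[a]$ form a full lattice among the diagonal matrices, and $I,\Pi,\dots,\Pi^{n-1}$ have their nonzero entries in disjoint positions. So $\Lambda_0$ is a full lattice in $M_n$. Applying $\theta$ to the entries of $\lambda\in\Lambda_0$ gives $\Pi\lambda\Pi^{-1}$. Hence $\det\lambda$ is fixed by $\theta$, and it lies in $\Z$ or $\Z[i]$.

Let $\lambda\ne0$. If $a_0\in\varpi\cO$, then $\lambda\Pi^{-1}\in\Lambda_0$. This division cannot continue indefinitely, because $\Pi^{-n}=\varpi^{-1}I$ and $\Lambda_0$ is discrete. So $\lambda=\lambda'\Pi^r$, where the coefficient $a_0'$ of $\lambda'\in\Lambda_0$ is not in $\varpi\cO$. Modulo $\varpi$, the matrix $\lambda'$ is upper triangular with nonzero diagonal entries $a_0',\theta a_0',\dots,\theta^{n-1}a_0'$. Thus $\det\lambda\ne0$, and so $|\det\lambda|\ge1$. Rescaling $\Lambda_0$ to covolume one gives $\Lambda$.
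\end{proof}

\end{document}
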